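\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\NTa}{\overline{\mathrm{NT}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{When Can Multitask Learning Avoid Negative Transfer?\\
A $\sqrt d$ Threshold in the Linear Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding source tasks to a multitask model can increase the error on a target task. This paper asks whether a better learning algorithm could rule this out. We study a linear graph diffusion model with $d$ features and Gaussian label noise of known variance, in units where single-task least squares has risk $d$. We call a learner efficient if, on sources drawn around a common center, it matches the risk bound of plain pooling up to constants. We show that the answer changes when the number $T$ of sources is of order $\sqrt d$. For $T\le\sqrt d$, an explicit efficient learner is exactly monotone: no source, whatever its data, ever increases the target's risk. For $T$ above a constant multiple of $\sqrt d$ and large $d$, every efficient learner has an instance on which adding tasks increases the risk by $\Omega(\sqrt d)$. This amount is tight up to a factor $\sqrt{\log(dT)}$. If the learner's performance is also submodular in the set of sources, the increase is $\Omega(T)$. The lower bounds apply to arbitrary algorithms in two settings. When the source data are held fixed, they require efficiency only on identical source tasks. When the risk is averaged over source noise, they require it on sources scattered with a fixed positive variance. For identical sources and averaged risk, we place the threshold between $d^{1/2}$ and about $d^{2/3}$.
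\end{abstract}

\section{Introduction}

Can a multitask learner be designed so that adding tasks never hurts? Consider predicting the members of one community in a graph, with the labels of other communities available as source tasks. Let $f(S)$ be the error on the target after joint training with the sources in $S$. Li, Ju, Sharma, and Zhang~\cite{li23} measured this set function for graph neural networks. They found that performance is neither monotone nor submodular in $S$, and that negative transfer survives in wider networks. Their task grouping procedure, like earlier ones~\cite{standley20,fifty21}, works around this irregularity by searching for good subsets. It leaves open whether the irregularity is a defect of current training methods or a property of every useful method.

A learner that ignores the sources has no negative transfer, so we must also ask for some positive transfer. We ask for very little: when $k$ sources are drawn around a common center, the learner should do about as well as pooling their data. Adaptive multitask estimators achieve guarantees of this kind while staying within constant or logarithmic factors of single-task learning~\cite{duan23,tian23}. Such bounds leave room for negative transfer as large as the risk itself. Shrinkage estimators dominate single-task least squares exactly~\cite{george86,green91,chen15}, but this compares $f(S)$ only with $f(\emptyset)$. Neither line of work shows whether $f(S)\le f(A)$ can hold for all $A\subseteq S$.

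We answer this question in the linear graph diffusion model of~\cite{li23} with Gaussian label noise. With $d$ features, the two requirements are compatible for up to $\sqrt d$ sources. Beyond a constant multiple of $\sqrt d$ they are incompatible, if monotonicity is required for all source data sets. The same is true for the risk averaged over source noise, if pooling must be matched on scattered sources. The impossibility is statistical. It covers learners of any architecture and running time, including those that estimate task affinities and select tasks internally.

\medskip
\noindent\textbf{Approach.} We use units in which least squares has risk $d$. Below the threshold, we shrink the target's estimate toward the affine hull of the source estimates. With the right shrinkage coefficient, the risk depends on $S$ only through the distance to this hull, which decreases as $S$ grows.

The lower bound has two steps. First, a learner cannot reliably detect that the target is offset from its sources in a random direction, if the squared offset is below $\sqrt d$. An efficient learner must therefore keep trusting the sources. Its risk is then at most the squared offset, with leading constant \emph{one}, plus $O(d/k)$. Second, we hide $k$ sources among $2k$ and move the target toward the mean of the hidden half. Given only that half, the learner benefits from the alignment without noticing it. Given all $2k$ sources, no method can tell which half to favor. The difference is about $d^{3/4}/\sqrt k$, which exceeds $d/k$ once $k\gg\sqrt d$.

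\medskip
\noindent\textbf{Summary of Contributions.} We obtain three results in this model. First, we locate the threshold up to a constant factor in the two settings above, and determine the unavoidable amount of negative transfer beyond it up to a logarithmic factor (Theorem~\ref{thm_main}). Second, we show that beyond the threshold, efficiency and submodularity together force negative transfer that is linear in the number of tasks (Corollary~\ref{cor_sub}). Third, we convert any multitask algorithm into an exactly monotone randomized learner that competes with the best of $n$ trained subsets at an additive cost of $O(\log n)$ (Theorem~\ref{thm_wrap}).

\medskip
\noindent\textbf{Organization.} Section~\ref{sec_related} reviews earlier work. Section~\ref{sec_setup} defines the model and states the main results. Section~\ref{sec_method} constructs the learners, and Section~\ref{sec_theory} gives the lower bounds. Appendices~\ref{app_lower} and~\ref{app_tight} contain the remaining proofs.

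\section{Related Work}\label{sec_related}

\subsection{Modeling task relationships}
Task grouping methods predict transfer from pairwise affinities~\cite{standley20,fifty21} or from random subsets of tasks~\cite{li23,li24}. Negative transfer has been analyzed precisely for particular learners, such as linear networks with shared layers~\cite{wu20,yang20}. Hanneke and Kpotufe~\cite{hanneke22} and Hanneke and Xu~\cite{hanneke26} prove limits that hold for all learners: in classification, oracle rates cannot be attained without side information about the sources. Our obstruction has a different origin. The rate that we require is attained by simple averaging, and the difficulty lies in attaining it monotonically.

\subsection{Shrinkage and aggregation}
Our constructions build on James--Stein shrinkage~\cite{james61} and Stein's risk identity~\cite{stein81}. Green and Strawderman~\cite{green91} and Chen, Owen, and Shi~\cite{chen15} use shrinkage to borrow safely from one biased source. The estimator in Lemma~\ref{lem_real} is a tempered version of George's multiple shrinkage estimator~\cite{george86}. The idea of bounding its risk estimate pointwise is due to Leung and Barron~\cite{leung06}. We also use Maurey's sampling argument~\cite{pisier81}.

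A change of rate at a square-root number of candidates is known for convex aggregation~\cite{tsybakov03}. There, the estimator is required to compete with every convex combination, with leading constant one. We assume only a constant-factor guarantee on homogeneous sources, and we derive the leading constant from it. This step exploits the $\sqrt d$ detection boundary for a Gaussian mean, which also limits adaptive confidence sets~\cite{li89,ingster03}.

\subsection{Monotone learning}
Viering, Mey, and Loog~\cite{viering19} asked for learners whose risk decreases with the sample size. Mhammedi~\cite{mhammedi21} and Bousquet et al.~\cite{bousquet22} give general constructions. These results concern one growing sequence of samples from a single problem. Task selection involves all subsets of heterogeneous data sets, and Section~\ref{sec_wrap} shows that our lower bound depends on this distinction.

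\section{Investigating Task Relationships}\label{sec_setup}

\subsection{Setup and background}

\noindent\textbf{Problem setup.} Following~\cite{li23}, let $Z\in\R^{m\times d}$ contain the diffused features of $m$ labeled nodes. We assume that $Z$ has rank $d\ge400$. Task $0$ is the target, and tasks $1,\dots,T$ are the sources. The labels of task $j$ are $Y^{(j)}=Zw_j+\sigma\zeta_j$, where the $\zeta_j\sim N(0,I_m)$ are independent and $\sigma$ is known.

Let the columns of $Q$ be an orthonormal basis of the range of $Z$. Put $x_j=Q^\top Y^{(j)}/\sigma$ and $\theta_j=Q^\top Zw_j/\sigma$. Writing $x=x_0$ and $\theta=\theta_0$, we observe independent vectors
\[
x\sim N(\theta,I_d),\qquad x_j\sim N(\theta_j,I_d)\quad(1\le j\le T).
\]
The rest of each label vector is independent noise. An estimate $\delta$ of $\theta$ has excess mean squared error $(\sigma^2/m)\|\delta-\theta\|^2$ on fresh labels at the same nodes. We drop the factor $\sigma^2/m$.

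\medskip
\noindent\textbf{Learners.} A \emph{learner} assigns to each $S\subseteq\{1,\dots,T\}$ a possibly randomized estimate $\delta_S$, computed from $x$ and $(x_j)_{j\in S}$. It may know $S$ and $T$. Define
\[
f(S)=\E\big[\|\delta_S-\theta\|^2\,\big|\,x_1,\dots,x_T\big],\qquad \bar f(S)=\E f(S).
\]
Thus $f$ holds the source data fixed, as when tasks are selected from given data sets, and $\bar f$ also averages over the source noise. We assume throughout that the single-task risk $f(\emptyset)$ is bounded in $\theta$. Least squares, $\delta_\emptyset=x$, has $f(\emptyset)=d$.

\begin{definition}[Negative transfer]
$\NT$ is the least value in $[0,\infty]$ such that $f(S)\le f(A)+\NT$ for all $A\subseteq S$ and all $\theta,x_1,\dots,x_T$. We define $\NTa$ in the same way from $\bar f$, over all $\theta,\theta_1,\dots,\theta_T$.
\end{definition}

Averaging shows that $\NTa\le\NT$. A learner with $\NT=0$ is monotone in both senses.

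\begin{definition}[Efficiency]
Let $C\ge1$ and $0\le\gamma\le1$. A learner is \emph{$(C,\gamma)$-efficient at size $k$} if, for all $\theta,\mu\in\R^d$ and all sets $A$ of $k$ sources,
\begin{equation}\label{eq_eff}
\E\|\delta_A-\theta\|^2\le C\Big(\|\theta-\mu\|^2+\frac dk+1\Big)
\end{equation}
when the $\theta_j$, $j\in A$, are drawn independently from $N(\mu,\gamma I_d)$. It is \emph{$(C,\gamma)$-efficient} if this holds for all $1\le k\le T$.
\end{definition}

Efficiency here concerns accuracy and places no limit on running time. For $\gamma=0$, the sources are identical tasks. The learner analyzed in~\cite{li23} averages the fits of the tasks in its subset. It is $(2,\gamma)$-efficient for every $\gamma\in[0,1]$, and it has $\NTa=\infty$.

\medskip
\noindent\textbf{Notations and standard facts.} We write $\bar x_A$ for the mean of $(x_j)_{j\in A}$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. We use three facts.
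\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $v:\R^d\to\R^d$ is weakly differentiable, and $\|v(x)\|^2$ and the partial derivatives of $v$ are integrable, then $\E\|x+v(x)-\theta\|^2=d+\E[2\operatorname{div}v(x)+\|v(x)\|^2]$~\cite{stein81}.
\item $\Pr(\chi^2_n\ge n+2\sqrt{nt}+2t)\le e^{-t}$ for $t>0$~\cite{laurent00}.
\item A $d\times k$ standard Gaussian matrix has operator norm above $\sqrt d+\sqrt k+t$ with probability at most $e^{-t^2/2}$~\cite{davidson01}.
\end{enumerate}

\subsection{How must task relationships behave?}

We return to the two questions that~\cite{li23} examined experimentally, and ask them of all efficient learners.

\medskip
\noindent\textbf{Q1: Can $f$ be monotone?}

\begin{theorem}\label{thm_main}
In the setting above, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $T\le\sqrt d$, there is a deterministic polynomial-time learner with $f(\emptyset)=d$ and $\NT=0$ that is $(4,\gamma)$-efficient for all $\gamma\in[0,1]$.
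\item For every $C\ge1$ and $\gamma\in(0,1]$ there are $K,c>0$ such that, whenever $d\ge K^2$ and $T\ge K\sqrt d$,
\begin{itemize}
\item every $(C,0)$-efficient learner has $\NT\ge c\sqrt d$, and
\item every $(C,\gamma)$-efficient learner has $\NTa\ge c\sqrt d$.
\end{itemize}
\item For every $T$, there is a randomized learner with $f\le d$ and $\NT\le25\sqrt{d\log(dT)}$ that is $(11,\gamma)$-efficient for all $\gamma\in[0,1]$.
\end{enumerate}
\end{theorem}

For a sense of scale, take $T=d$. Pooling $d$ copies of the target gives risk $O(1)$. By part (ii), efficient learners then have worst-case negative transfer that is larger than this by a factor of order $\sqrt d$.

\medskip
\noindent\textbf{Q2: Can performance be submodular?} Submodularity is the usual justification for greedy task selection. It is more costly still.

\begin{corollary}\label{cor_sub}
Let $C,\gamma,d,T$ be as in Theorem~\ref{thm_main}(ii). There is $c'>0$, depending only on $C$ and $\gamma$, with the following property. A $(C,0)$-efficient learner for which $-f$ is submodular on every instance has $\NT\ge c'T$. A $(C,\gamma)$-efficient learner for which $-\bar f$ is submodular on every instance has $\NTa\ge c'T$.
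\end{corollary}

In particular, as $T/d$ grows, the worst-case risk of such learners exceeds every fixed multiple of the least squares risk.

\section{Our Approach}\label{sec_method}

\subsection{Shrinking toward the affine hull of the sources}

Algorithm~\ref{alg} is a James--Stein estimator with a modified coefficient. The usual coefficient, $n-2$, pays for one more degree of freedom whenever the hull gains a dimension. We choose the coefficient so that this cost is the same for all nonempty $S$.

\begin{algorithm}[ht]
\caption{Monotone Multitask Shrinkage}\label{alg}
\textbf{Input}: Target fit $x$; source fits $(x_j)_{j\in S}$.\\
\textbf{Require}: The total number of sources $T\le d-2$.\\
\textbf{Output}: An estimate $\delta_S$ of $\theta$.
\begin{algorithmic}[1]
\STATE If $S=\emptyset$, return $x$.
\STATE Let $V_S$ be the affine hull of $(x_j)_{j\in S}$, and let $r$ be $x$ minus its projection onto $V_S$.
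\STATE Set $n=d-\dim V_S$, $q=d-T-1$, and $\beta=n-2-\sqrt{(n-2)^2-q^2}$.
\STATE Return $x-\beta r/\|r\|^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_hull}
For $T\le d-2$, Algorithm~\ref{alg} has $\NT=0$. For every nonempty $S$, it satisfies
\[
f(S)\le\min\big\{d,\ \dist(\theta,V_S)^2+2T+2\big\}.
\]
\end{theorem}

\begin{proof}
Since $\dim V_S\le T-1$, we have $n-2\ge q\ge1$, so $\beta$ is real and (F1) applies. The divergence of $r/\|r\|^2$ is $(n-2)/\|r\|^2$, and $2\beta(n-2)-\beta^2=q^2$. Hence
\[
f(S)=d-q^2\,\E\big[\dist(x,V_S)^{-2}\big].
\]
This is at most $f(\emptyset)=d$. It is nonincreasing in $S$ because $V_A\subseteq V_S$ for $A\subseteq S$. Finally, use $q^2/y\ge2q-y$ for $y>0$, together with $\E\dist(x,V_S)^2\le d+\dist(\theta,V_S)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(i)]
In the setting of~\eqref{eq_eff}, we have $\bar x_A\in V_A$ and
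\begin{equation}\label{eq_pool}
\E\|\theta-\bar x_A\|^2\le\|\theta-\mu\|^2+2d/k.
\end{equation}
If $k\le T\le\sqrt d$, then $2T\le2d/k$. Theorem~\ref{thm_hull} now gives~\eqref{eq_eff} with $C=4$.
\end{proof}

The hull contains the pooled fit of every subset of $S$. Hence, if some $k$ sources in $S$ have parameters within distance $a$ of the target, then $\bar f(S)\le a^2+d/k+2T+2$, whatever the other sources are. This requires neither a search over subsets nor any separation between groups.

\subsection{Making any multitask algorithm monotone}\label{sec_wrap}

For $c\in\R^d$, let $D_c(x)=\|x-c\|^2-d$, so that $\E D_c(x)=\|\theta-c\|^2$. The next lemma lets us design a learner by prescribing an unbiased estimate of its risk.

\begin{lemma}\label{lem_real}
Let $c_1,\dots,c_n\in\R^d$ have weights $\pi_i>0$ with $\sum_i\pi_i\le1$. Let $H$ be a measurable function with
\[
\min\Big\{d,\ \min_i\big[D_{c_i}(x)+4+8\log(1/\pi_i)\big]\Big\}\le H(x)\le d\qquad\text{for all }x.
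\]
Then some randomized estimator has risk exactly $\E H(x)$ for every $\theta$.
\end{lemma}

\begin{proof}
If $n=0$, return $x$. Otherwise, put $p=(d-2)/4$, $J_i(x)=(d-2)^2/\|x-c_i\|^2$, and $\phi=\sum_i\pi_iJ_i^p$. Direct differentiation gives $4\Delta(J_i^p)=-J_i^{p+1}$. The field $v=2\nabla\log\phi$ is smooth away from the points $c_i$. Both $\|v\|^2$ and the derivatives of $v$ are bounded by a multiple of $\sum_i\|x-c_i\|^{-2}$, so (F1) applies. Since $2\operatorname{div}v+\|v\|^2=4\Delta\phi/\phi$, the estimator $x+v(x)$ has risk $d-\E J(x)$, where
\[
J=\frac{\sum_i\pi_iJ_i^{p+1}}{\sum_i\pi_iJ_i^p}
\ \ge\ \Big(\sum_i\pi_iJ_i^{p+1}\Big)^{1/(p+1)}
\ \ge\ \max_i\pi_i^{4/(d+2)}J_i .
\]
The first inequality is H\"older's inequality, using $\sum_i\pi_i\le1$.

Let $y_i=2(d-2)-\|x-c_i\|^2$. Then $y_i\le J_i$ and $y_i\le2d$. If $y_i\ge0$, the inequality $\pi^s\ge1-s\log(1/\pi)$ gives $J\ge y_i-8\log(1/\pi_i)$. If $y_i<0$, the same bound follows from $J\ge0$. As $d-y_i=D_{c_i}+4$, we obtain $d-J\le H$.

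Now add to $x+v(x)$ a vector of squared length $H(x)-d+J(x)$, multiplied by an independent uniform sign. The cross term has mean zero, so the risk becomes $\E H(x)$.
\end{proof}

The added noise serves only to make the risk exact. Omitting it can only lower the risk, but may break monotonicity.

\begin{theorem}\label{thm_wrap}
Fix a family $\mathcal A$ of nonempty sets of sources, with weights $\pi_A>0$ that sum to at most one. For $A\in\mathcal A$, let $c_A\in\R^d$ be any function of the data of the sources in $A$. There is a randomized learner with $\NT=0$, $f(\emptyset)=d$, and
\[
f(S)\le\|\theta-c_A\|^2+4+8\log(1/\pi_A)\qquad\text{for every }A\in\mathcal A\text{ with }A\subseteq S.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem_real} to the points $c_A$ with $A\in\mathcal A$ and $A\subseteq S$, taking $H_S$ equal to the lower bound in the lemma. For every $x$, the value $H_S(x)$ is nonincreasing in $S$. Take expectations.
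\end{proof}

For example, $\mathcal A$ can consist of the $n$ subsets sampled by the procedure of~\cite{li23}, at an additive cost of $4+8\log n$. Alternatively, take the prefixes $A=\{1,\dots,k\}$, with $c_A=\bar x_A$ and $\pi_A=1/(k(k+1))$. The resulting monotone learner matches pooling on every prefix up to an additive $O(\log(k+1))$. Thus the $\sqrt d$ barrier does not arise along one fixed ordering of the tasks. It comes from requiring efficiency on all subsets.

\subsection{Limiting negative transfer with many tasks}\label{sec_many}

Put $\Lambda=\log(dT)$, $B=\sqrt{d\Lambda}$, and $h=\lceil\sqrt{d/\Lambda}\,\rceil$. Let $\mathcal C_S$ be the set of averages of $h$ source fits from $S$, with repetitions allowed. It has at most $T^h$ elements, and we give each the weight $1/(2T^h)$. Define
\[
M_S(x)=\min\Big\{d,\ \min_{c\in\mathcal C_S}D_c(x)+4+8\log(2T^h)\Big\},
\]
which is nonincreasing in $S$. Call a nonempty set $A$ \emph{compact} if $|A|^{-1}\sum_{j\in A}\|x_j-\bar x_A\|^2\le8d$. If $A$ is compact and $c$ is the average of $h$ independent uniform draws from $(x_j)_{j\in A}$, then the mean of $\|x-c\|^2$ is at most $\|x-\bar x_A\|^2+8d/h$. When $\Lambda\le d$, we have $8d/h\le8B$ and $4+8\log(2T^h)\le17B$. Therefore
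\begin{equation}\label{eq_maurey}
M_A(x)\le D_{\bar x_A}(x)+25B\qquad\text{for all compact }A\text{ and all }x.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_main}(iii)]
Let $H_S=\min\{M_S,D_{\bar x_S}+10\}$ if $S$ is compact, and $H_S=M_S$ otherwise. Lemma~\ref{lem_real}, with weight $1/2$ on $\bar x_S$, gives a learner with $f(S)=\E H_S(x)\le d$.

If $\Lambda>d$, then $\NT\le d\le B$. Otherwise,~\eqref{eq_maurey} gives $H_S\le M_S\le M_A\le H_A+25B$ for $A\subseteq S$, so $\NT\le25B$.

In the setting of~\eqref{eq_eff}, the set $A$ fails to be compact with probability at most $\Pr(\chi^2_{kd}>4kd)\le e^{-d/2}$, by (F2). Hence $\E f(A)\le\E\|\theta-\bar x_A\|^2+10+de^{-d/2}$. Efficiency follows from~\eqref{eq_pool}.
\end{proof}

This learner enumerates up to $T^h$ averages. It establishes the statistical limit and is not a polynomial-time algorithm.

\section{Theoretical Analysis}\label{sec_theory}

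We now turn to lower bounds, which must handle arbitrary learners. A direct use of~\eqref{eq_eff} is too weak, because the factor $C$ multiplies an offset that is larger than the effect we want to exhibit. We first remove this factor.

\medskip
\noindent\textbf{Setup.} Fix an integer $k$ with $\sqrt d\le k\le d$, and set
\[
\ell=\log\frac{ek}{\sqrt d},\qquad\lambda=\frac1{\sqrt{d\ell}},\qquad u=\frac{\lambda}{1-\lambda}.
\]
Then $1\le\ell\le d/4$ and $\lambda\le u\le2/\sqrt d$.

\medskip
\noindent\textbf{Characterization of efficient learners.}

\begin{lemma}\label{lem_blind}
Suppose a learner is $(C,\gamma)$-efficient at size $k$. Fix $\mu$ and a set $A$ of $k$ sources, drawn as in~\eqref{eq_eff}. Let $\theta=\mu+b$, where $b\sim N(0,uI_d)$ is independent of the sources. Then
\[
\E\|\delta_A-\theta\|^2\le du+O(Cd/k).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1/2]$, let $\E_s$ denote expectation when $b$ has covariance $\frac{s}{1-s}I_d$, and put $\Phi(s)=\E_s\|\delta_A-\mu\|^2$. The parameter $s$ affects the learner's input only through $y=x-\mu$. The density of $y$ relative to the case $s=0$ is
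\[
L_s(y)=(1-s)^{d/2}\exp\big(s\|y\|^2/2\big).
\]
Let $\lambda'=\ell\lambda=\sqrt{\ell/d}\le1/2$. Efficiency gives $\Phi(0)\le2Cd/k$. Since $\E_{\lambda'}\|b\|^2\le2\sqrt{d\ell}$ and $d/k\le\sqrt d$, it also gives
\[
\Phi(\lambda')\le2\,\E_{\lambda'}\|\delta_A-\theta\|^2+2\,\E_{\lambda'}\|b\|^2\le12C\sqrt{d\ell}.
\]
We interpolate between these two bounds. Using $-\log(1-\lambda')\le\lambda'+\lambda'^2$,
\[
\log L_\lambda-\frac1\ell\log L_{\lambda'}
=\frac d2\Big(\log(1-\lambda)-\frac1\ell\log(1-\lambda')\Big)
\le\frac{d\lambda'^2}{2\ell}=\frac12 .
\]
H\"older's inequality and the definition of $\ell$ then yield
\[
\Phi(\lambda)\le\sqrt e\;\Phi(0)^{1-1/\ell}\,\Phi(\lambda')^{1/\ell}
\le\frac{2\sqrt e\,Cd}{k}\Big(\frac{6k\sqrt\ell}{\sqrt d}\Big)^{1/\ell}\lesssim\frac{Cd}{k}.
\]
Under $\E_\lambda$, the conditional mean of $b$ given all the data is $\lambda y$. Therefore
\[
\E_\lambda\|\delta_A-\theta\|^2=du+\Phi(\lambda)-2\lambda\,\E_\lambda\ip{\delta_A-\mu}{y}
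\le du+2\Phi(\lambda)+\lambda^2d(1+u).
\]
The last term is at most $2\le2d/k$.
\end{proof}

\noindent\textbf{Unavoidable negative transfer.} The next theorem assumes efficiency at one size only.

\begin{theorem}\label{thm_lower}
There is an absolute constant $C_0$ such that the following hold whenever $\sqrt d\le k\le d$ and $T\ge2k$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every learner that is $(C,0)$-efficient at size $k$ has
\[
\NT\ge\frac{d^{3/4}}{k^{1/2}\ell^{1/4}}-\frac{C_0Cd}{k}.
\]
\item For $\gamma\in(0,1]$, every learner that is $(C,\gamma)$-efficient at size $k$ has
\[
\NTa\ge\frac{\gamma^{1/2}d^{3/4}}{k^{1/2}\ell^{1/4}}-\frac{C_0Cd}{k}.
\]
\item If also $k\le d^{4/5}$, every learner that is $(C,0)$-efficient at size $k$ has
\[
\NTa\ge\frac{d^{1/2}}{2(k\ell)^{1/4}}-\frac{C_0Cd}{k}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_lower}. Part (c) combines the weaker notion of monotonicity with efficiency on identical sources only. For fixed $C$ and large $d$, it shows that $\NTa>0$ once $T$ exceeds a constant multiple of $d^{2/3}(\log d)^{1/3}$.

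\begin{proof}[Proof of Theorem~\ref{thm_main}(ii)]
For $K\ge4$, take $k=\lfloor K\sqrt d/2\rfloor$. Then $K/4\le k/\sqrt d\le K/2$, $k\le d$, and $T\ge2k$. The bounds in (a) and (b) are both at least
\[
\sqrt d\,\bigg(\frac{\gamma^{1/2}}{K^{1/2}\log^{1/4}(eK)}-\frac{4C_0C}{K}\bigg).
\]
Choose $K$ so large that the bracket is positive, and let $c$ be its value.
\end{proof}

The exponents in (a) and (b) cannot be improved, as the following theorem shows. Its proof is in Appendix~\ref{app_tight}.

\begin{theorem}\label{thm_tight}
Let $\sqrt d\le k\le d$ and $T=2k$. There is a randomized learner that is $(20,\gamma)$-efficient at size $k$ for all $\gamma\in[0,1]$, satisfies $f\le d$, and has $\NT\lesssim d^{3/4}k^{-1/2}(\log d)^{1/4}$.
\end{theorem}

\section{Conclusion}

In the linear Gaussian model, negative transfer among at most $\sqrt d$ sources can be removed by a change of estimator, at a constant-factor cost relative to pooling. With many more sources, every efficient learner is harmed by some additional data sets. A task selection procedure is itself a learner, so better affinity scores computed from the same data cannot remove this worst case.

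Several questions remain open. For identical sources and averaged risk, we do not know where the threshold lies between $d^{1/2}$ and about $d^{2/3}$. We also do not know whether the logarithm in Theorem~\ref{thm_main}(iii) is needed, or whether that guarantee is attainable in polynomial time. Finally, our monotone learners rely on Gaussian noise and squared loss. It would be useful to find analogues for node classification.

\appendix

\section{Proofs of Theorem~\ref{thm_lower} and Corollary~\ref{cor_sub}}\label{app_lower}

\noindent\textbf{Proof Sketch:} We arrange $2k$ sources in pairs and let $A$ contain one random member of each pair. Up to translation, the target and the sources in $A$ are distributed as in Lemma~\ref{lem_blind}, so the risk on $A$ is at most $du+O(Cd/k)$. On the full set, the identity of $A$ is hidden. We show that the Bayes risk there exceeds $du$ by the claimed amount.

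\medskip
We treat the three parts together. In part (a), the \emph{location} of source $j$ means its data $x_j$, and we set $F=f$ and $\kappa=1$. In parts (b) and (c), it means the parameter $\theta_j$, and we set $F=\bar f$, with $\kappa=\gamma$ and $\kappa=0$, respectively. We may assume that the negative transfer in question is finite. Since $F(\emptyset)$ is bounded, $F$ is then bounded on all sets and instances.

A \emph{configuration} $U$ for a set $A$ of size $k$ lists $\theta$ and the $k$ source locations. We write $F(A;U)$ for the resulting risk, and $\nu+U$ for the configuration with all $k+1$ vectors shifted by $\nu$. Let $U^\circ=(b,\eta_1,\dots,\eta_k)$ have independent entries $b\sim N(0,uI_d)$ and $\eta_j\sim N(0,\kappa I_d)$. In each of the three parts, Lemma~\ref{lem_blind} states that
\begin{equation}\label{eq_ref}
\E F(A;\mu+U^\circ)\le du+O(Cd/k)\qquad\text{for every }\mu.
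\end{equation}
Below, $\nu\sim N(0,R^2I_d)$ is independent of all other random choices, and $R$ will tend to infinity.

\begin{claim}\label{claim_shift}
Suppose that $U$ and $U^\circ$ have the same law after each is centered at the mean of its source locations. Then $\E F(A;\nu+U)\le du+O(Cd/k)+o(1)$ as $R\to\infty$.
\end{claim}

\begin{proof}
Couple the two configurations so that $U=\tau+U^\circ$ for a random vector $\tau$. Given $\tau$ and $U^\circ$, the laws of $\nu+\tau$ and $\nu$ are within total variation distance $\min\{1,\|\tau\|/R\}$. The expectation of this bound tends to zero. Since $F$ is bounded, $\E F(A;\nu+U)-\E F(A;\nu+U^\circ)\to0$. Now apply~\eqref{eq_ref} with $\mu=\nu$.
\end{proof}

\begin{claim}\label{claim_cube}
Fix $G\in\R^{d\times k}$. Let $\eps$ be uniform on $\{\pm1\}^k$, and let $y\sim N(G\eps,I_d)$. Every estimate of $G\eps$ from $y$ has mean squared error at least $\|G\|_F^2-\|G\|_\op^2\|G\|_F^2$.
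\end{claim}

\begin{proof}
Let $\hat\eps=\E[\eps\mid y]$. The least possible error is $\|G\|_F^2-\E\|G\hat\eps\|^2$. By the variational formula for relative entropy, the divergence of the posterior of $\eps$ from the uniform law is at least $\|\hat\eps\|^2-\sum_j\log\cosh\hat\eps_j\ge\|\hat\eps\|^2/2$. Taking expectations,
\[
\E\|\hat\eps\|^2\le2I(\eps;y)\le2\,\E\,\mathrm{KL}\big(N(G\eps,I_d)\,\big\|\,N(0,I_d)\big)=\|G\|_F^2 .\qedhere
\]
\end{proof}

The next claim is needed only for part (c). It uses the second moment method for estimation, as in~\cite{banks18}.

\begin{claim}\label{claim_spike}
Let $k\le d$, $a^2\le6/\sqrt d$, and $\alpha^2=1/(10\sqrt{dk})$. Let $g\sim N(0,I_d)$ and a uniform $\eps\in\{\pm1\}^k$ be independent, and put $w=(a,\sqrt2\,\alpha\eps)\in\R^{k+1}$. Let $W$ be $gw^\top$ plus an independent standard Gaussian matrix. Then $\hat g=\E[g\mid W]$ satisfies $a^2\,\E\|\hat g\|^2\lesssim k^{1/4}$.
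\end{claim}

\begin{proof}
The quantity $\|w\|^2=a^2+2k\alpha^2$ is deterministic. It is at most $1/2$, and it is $O(\sqrt{k/d})$. Given $W$ and $\eps$, the mean of $g$ is $Ww/(1+\|w\|^2)$, so $\|\hat g\|\le\|W\|_\op\|w\|$. Let $\E_0$ denote expectation when $W$ is pure noise. By (F3), $\E_0\|\hat g\|^2\lesssim\sqrt{dk}$.

Let $L_{g,w}(W)$ be the likelihood ratio of the mean $gw^\top$ against pure noise, and let $(g',w')$ be an independent copy of $(g,w)$. Put $\rho=\ip{w}{w'}$, so that $\E_0[L_{g,w}L_{g',w'}]=e^{\rho\ip{g}{g'}}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_second}
\E\|\hat g\|^2=\E\ip{\hat g}{g}=\E_0\big\langle\hat g,\E_{g,w}[gL_{g,w}]\big\rangle
\le\big(\E_0\|\hat g\|^2\big)^{1/2}\Big(\E\big[\ip{g}{g'}e^{\rho\ip{g}{g'}}\big]\Big)^{1/2}.
\end{equation}
For fixed $|\rho|\le1/2$, we have $\E e^{\rho\ip{g}{g'}}=(1-\rho^2)^{-d/2}$. Differentiating in $\rho$ gives
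\[
\E\big[\ip{g}{g'}e^{\rho\ip{g}{g'}}\,\big|\,\rho\big]=d\rho\,(1-\rho^2)^{-d/2-1}\le d|\rho|\,e^{2d\rho^2}.
\]
Let $s=|\ip{\eps}{\eps'}|/\sqrt k$. Then $\sqrt d\,|\rho|\le6+s/5$ and $2d\rho^2\le144+0.16s^2$. A normalized sum of independent signs satisfies $\E s^2=1$ and $\E e^{0.32s^2}\le(1-0.64)^{-1/2}$. By Cauchy--Schwarz, the last expectation in~\eqref{eq_second} is $O(\sqrt d)$. Hence $\E\|\hat g\|^2\lesssim d^{1/2}k^{1/4}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $S$ consist of $2k$ sources, indexed by $(j,+)$ and $(j,-)$ for $1\le j\le k$. Draw $\eps$ uniformly from $\{\pm1\}^k$, and let $A=\{(j,\eps_j):1\le j\le k\}$. Since $A\subseteq S$, the negative transfer is at least $\E F(S)-\E F(A)$ for any random instance.

\smallskip
\emph{Parts (a) and (b).} Draw $\xi_j^\pm\sim N(0,\kappa I_d)$ independently, and give source $(j,\pm)$ the location $\nu+\xi_j^\pm$. Let $\bar\xi$ and $\bar\xi'$ be the averages over $j$ of $\xi_j^{\eps_j}$ and $\xi_j^{-\eps_j}$, respectively. Set
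\[
t=1+\sqrt{1+2ku/\kappa},\qquad a^2=\frac{\kappa t^2}{2k},\qquad
\theta=\nu+\frac t2\,(\bar\xi-\bar\xi').
\]
The definition of $t$ gives
\begin{equation}\label{eq_gap}
a^2-u=\frac{\kappa t}{k}\ge\sqrt{\frac{2\kappa u}{k}},\qquad a^2\le\frac{2\kappa}{k}+2u\le\frac6{\sqrt d}.
\end{equation}

Condition on $\eps$, and center the configuration of $A$ at its source mean $\nu+\bar\xi$. The sources become the residuals $\xi_j^{\eps_j}-\bar\xi$. The target becomes $(t/2-1)\bar\xi-(t/2)\bar\xi'$. This Gaussian vector is independent of the residuals, and its variance in each coordinate is
\[
\frac\kappa k\Big(\frac{t^2}2-t+1\Big)=u+\frac\kappa k .
\]
The centered version of $U^\circ$ has the same law. Claim~\ref{claim_shift} therefore gives
\begin{equation}\label{eq_small}
\E F(A)\le du+O(Cd/k)+o(1).
\end{equation}

To bound the risk on $S$ from below, reveal $\nu$ and all the $\xi_j^\pm$ to the learner. Given these, $\eps$ is uniform and independent of the source data. Moreover, $\theta-\nu=G\eps$, where the $j$th column of $G$ is $t(\xi_j^+-\xi_j^-)/(2k)$. The entries of $G$ are independent $N(0,a^2/k)$ variables, so $\E\|G\|_F^2=da^2$. By Cauchy--Schwarz, (F3), and~\eqref{eq_gap},
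\[
\E\big[\|G\|_\op^2\|G\|_F^2\big]\lesssim(a^2/k)^2\cdot d\cdot dk\lesssim d/k.
\]
Claim~\ref{claim_cube} now yields
\begin{equation}\label{eq_big}
\E F(S)\ge da^2-O(d/k).
\end{equation}
Subtract~\eqref{eq_small} from~\eqref{eq_big}, and let $R\to\infty$. By~\eqref{eq_gap} and $u\ge(d\ell)^{-1/2}$, we have $d(a^2-u)\ge\kappa^{1/2}d^{3/4}k^{-1/2}\ell^{-1/4}$. This proves (a) and (b).

\smallskip
\emph{Part (c).} Take $\alpha>0$ and $g$ as in Claim~\ref{claim_spike}, and let $a=\alpha+\sqrt u$. Then $a^2\le2\alpha^2+2u\le6/\sqrt d$. Give source $(j,\pm)$ the parameter $\nu\pm\eps_j\alpha g$, and let $\theta=\nu+ag$. Every source in $A$ has parameter $\nu+\alpha g$, and the target is offset from it by $\sqrt u\,g$. Hence Claim~\ref{claim_shift} applies, and~\eqref{eq_small} holds.

For the risk on $S$, reveal $\nu$. The sums $x_{(j,+)}+x_{(j,-)}-2\nu$ are independent noise. The remaining data are $x-\nu$ and the differences $(x_{(j,+)}-x_{(j,-)})/\sqrt2$, which form the columns of the matrix $W$ in Claim~\ref{claim_spike}. Thus
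\[
\E F(S)\ge a^2\big(d-\E\|\hat g\|^2\big)\ge da^2-O(k^{1/4}).
\]
Since $k\le d^{4/5}$, we have $k^{1/4}\le d/k$. Finally, $d(a^2-u)\ge2d\alpha\sqrt u\ge\tfrac12d^{1/2}(k\ell)^{-1/4}$. Subtracting~\eqref{eq_small} and letting $R\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_sub}]
Take $k$ and $c$ from the proof of Theorem~\ref{thm_main}(ii), and let $p=\lfloor T/k\rfloor-1\ge T/(3k)$. Form $k$ disjoint blocks of $p+1$ sources, and order each block independently and uniformly at random. For $0\le i\le p$, let $A_i$ contain the source in position $i$ of each block.

Draw independent $\xi_j,\xi_j'\sim N(0,\kappa I_d)$. In block $j$, give the member of $A_0$ the location $\nu+\xi_j$, and give all other members the location $\nu+\xi_j'$. Set $\theta=\nu+\frac t2(\bar\xi-\bar\xi')$ as before.

Fix $i\ge1$ and condition on the set $A_0\cup A_i$. It contains two sources from each block, and each is equally likely to be the one in $A_0$, independently across blocks. This is exactly the random instance of parts (a) and (b). By~\eqref{eq_small} and~\eqref{eq_big},
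\[
\E\big[F(A_0\cup A_i)-F(A_0)\big]\ge c\sqrt d-o(1).
\]
The sets $A_i$ are disjoint, so submodularity of $-F$ gives
\[
F(A_0\cup\dots\cup A_p)-F(A_0)\ge\sum_{i=1}^p\big[F(A_0\cup A_i)-F(A_0)\big].
\]
Taking expectations and letting $R\to\infty$, the negative transfer is at least $pc\sqrt d\ge2cT/(3K)$.
\end{proof}

\section{Proof of Theorem~\ref{thm_tight}}\label{app_tight}

\noindent\textbf{Proof Sketch:} We keep a list of at most two pooled fits. When sources are added, each old entry stays within $O(\sqrt{d/k})$ of the new list. We arrange that an entry matters only when its estimated squared distance to the target is $O(B)$. At larger distances, the monotone function $M_S$ takes over.

\begin{proof}
We use the notation of Section~\ref{sec_many}. Here $\Lambda\le\log(2d^2)\le d$.

\smallskip
\emph{The list.} Call a set $A$ \emph{regular} if it has size $k$, is compact, and the matrix with columns $x_j-\bar x_A$, $j\in A$, has squared operator norm at most $32d$. Every nonempty subset $I$ of a regular set $A$ satisfies $\|\bar x_I-\bar x_A\|^2\le32d/|I|$. Hence two regular sets that share at least $k/4$ sources have means within distance $r=23\sqrt{d/k}$.

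For each $S$, choose by a fixed rule a maximal family of regular subsets of $S$ whose pairwise intersections are smaller than $k/4$. Let $\mathcal L_S$ be the list of their means. Three such sets would cover more than $2k$ sources, so $|\mathcal L_S|\le2$. By maximality, the mean of every regular subset of $S$ is within distance $r$ of $\mathcal L_S$.

\smallskip
\emph{The learner.} Let $\psi(s)=s+16+(s-4B)_+$, and define
\[
H_S(x)=\min\Big\{M_S(x),\ \min_{c\in\mathcal L_S}\psi(D_c(x))\Big\}.
\]
Give each point of $\mathcal L_S$ the weight $1/4$. Since $4+8\log4\le16$, Lemma~\ref{lem_real} provides a learner with $f(S)=\E H_S(x)\le d$.

\smallskip
\emph{Efficiency.} Suppose that $A$ is regular, so $\mathcal L_A=\{\bar x_A\}$. With $b=\theta-\bar x_A$ and $z=x-\theta$,
\[
D_{\bar x_A}(x)=\|b\|^2+2\ip bz+\|z\|^2-d.
\]
By (F2), $\Pr(\|z\|^2-d>4B)\le1/(dT)$. As $\|z\|^2$ has variance $2d$, Cauchy--Schwarz gives $\E(\|z\|^2-d-4B)_+\le1$. Also, $2\E|\ip bz|\le\|b\|^2+1$. Therefore $f(A)\le3\|b\|^2+18$.

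In the setting of~\eqref{eq_eff}, (F2) and (F3) show that $A$ is regular except with probability $e^{-d/2}+e^{-2d}\le1/d$. Together with $f\le d$ and~\eqref{eq_pool}, this gives efficiency with $C=20$.

\smallskip
\emph{Negative transfer.} Let $A\subseteq S$ be arbitrary. For each $c\in\mathcal L_A$, choose $c'\in\mathcal L_S$ with $\|c'-c\|\le r$. If $H_A(x)=M_A(x)$, then $H_S(x)\le M_S(x)\le H_A(x)$. Otherwise, $H_A(x)=\psi(D_c(x))<M_A(x)$ for some $c\in\mathcal L_A$. Since $c$ is the mean of a compact subset of $A$, inequality~\eqref{eq_maurey} and the monotonicity of $M$ give $M_A(x)\le D_c(x)+25B$. This forces $D_c(x)\le29B$.

The function $\psi$ is $2$-Lipschitz, and $|D_{c'}(x)-D_c(x)|\le r^2+2|\ip{x-c}{c'-c}|$. Hence
\[
f(S)-f(A)\le\sum_{c\in\mathcal L_A}\E\Big[\big(2r^2+4|\ip{x-c}{c'-c}|\big)\,\mathbf 1\{D_c(x)\le29B\}\Big].
\]
Fix $c$, and put $s=\|\theta-c\|^2$ and $P=\Pr(D_c(x)\le29B)$. By Cauchy--Schwarz, its term in the sum is at most $2r^2+4r\sqrt{(s+1)P}$.

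If $s\le58B$, then $(s+1)P\lesssim B$. If $s>58B$, note that $D_c(x)$ has mean $s$ and variance $2d+4s$. Chebyshev's inequality gives $P\le(8d+16s)/s^2$, so $(s+1)P\lesssim d/B+1\lesssim B$. We conclude that
\[
\NT\lesssim r^2+r\sqrt B\lesssim\frac dk+\frac{d^{3/4}(\log d)^{1/4}}{\sqrt k}.
\]
The second term dominates because $k\ge\sqrt d$.
\end{proof}

\end{document}
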